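# Optimal Junction Trees: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns two results in (Jensen and Jensen, 1994): the junction trees of a triangulated graph are the spanning trees of maximal weight in its junction graph, and those of minimal cost are found by a greedy rule. The usual proofs compare a heaviest tree with a junction tree supplied by a separate existence theorem. We show instead that a heaviest tree which is not a junction tree forces a chordless cycle. Existence becomes a consequence, and the rest follows from one elementary exchange of links. No result on triangulated graphs or on spanning tree algorithms is assumed.

## 1 INTRODUCTION

Exact propagation of probabilities in a network is commonly organized around the following objects:

- a finite undirected graph $G$, whose nodes are called *variables*, and which is *triangulated*: it has no chordless cycle of length four or more;

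- the *cliques* of $G$, that is, its maximal sets of pairwise adjacent variables;

- a *junction tree*: a tree with the cliques as nodes, in which $U \cap V$ is contained in every clique on the path from $U$ to $V$, for all cliques $U$ and $V$.

A graph may have many junction trees, and some are cheaper to use than others. Jensen and Jensen (1994) showed how to find the cheapest. They first identify junction trees with spanning trees of maximal weight, and then break the ties in Kruskal's algorithm by cost. These are Theorems 1 and 2 below.

The proofs of Theorem 1 known to us use triangulation only through the theorem that some junction tree exists (Buneman, 1974; Gavril, 1974; Walter, 1978). Written out in full, they construct one particular junction tree and then transfer its property to the heaviest trees. We replace both the construction and the transfer by a single short argument about the heaviest tree itself.

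Section 2 gives this argument, and Section 3 deduces the greedy rule. In the last section, we compare with the shortest earlier proof. Almond trees and the necessity of triangulation, the other topics of Jensen and Jensen, are not treated here.

## 2 SPANNING TREES OF MAXIMAL WEIGHT

From now on, $G$ is connected and triangulated.

**Definition 1** Two distinct cliques $U$ and $V$ that intersect are joined by a *link* $(U,V)$, with *label* $U \cap V$ and *weight* $|U \cap V|$. The cliques and links form the *junction graph*. The weight of a tree is the sum of the weights of its links.

The junction graph is connected, because $G$ is connected and each of its edges lies in a clique. By a *spanning tree* we mean a spanning tree of the junction graph. Every junction tree is one: if it is cut between two neighbours, then some link joins the two parts, and both neighbours contain the label of that link.

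**Theorem 1** *The junction trees of $G$ are exactly the spanning trees of maximal weight.*

The result goes back to Bernstein and Goodman (1981), Shibata (1988), and Jensen (1988). Steps (b) and (c) below use an argument that Mayhew and Probert (2024, Propositions 2.3 and 2.4) apply to paths in the reduced clique graph. Their own proof of Theorem 1 (their Lemma 2.7) still starts from the existence theorem. What we add is the choice of $S$ in terms of the tree, together with step (a), which makes that theorem unnecessary.

For the easy direction, and for Section 3, we recall the textbook exchange of links. Given a spanning tree $T$, we say that a link $f$ *spans* each link on the path in $T$ between the ends of $f$.

**Lemma 1** *Any spanning tree $T'$ can be turned into $T$ through a sequence of spanning trees, each step replacing a link $f$ by a link $e$ that $f$ spans in $T$.*

*Proof:* If $T' \neq T$, take a link $e$ of $T$ that is not in $T'$. The path in $T'$ between the ends of $e$ has a link $f$ joining the two components of $T - e$. Then $f$ spans $e$ and is not in $T$, so $T' - f + e$ is a spanning tree with one more link in common with $T$. Repeat. ∎

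*Proof of Theorem 1:* Let $T$ have maximal weight. For a set $S$ of variables, let $T[S]$ be the subgraph of $T$ induced by the cliques containing $S$. It suffices to show that no $T[S]$ has more than one component, since the case $S = U \cap V$ is the junction tree property.

Suppose otherwise, and take a largest $S$ for which this fails. Note that $S \neq \emptyset$, as $T[\emptyset] = T$. Let $P$ be a shortest path in $T$ between different components of $T[S]$, and let $U$ and $V$ be its ends. Then $P$ has inner cliques and none of them contains $S$, so no label on $P$ equals $S$.

(a) *There is a path in $G - S$ from a variable of $U$ to a variable of $V$.* The link $(U,V)$ can replace any link of $P$ in $T$. As $T$ has maximal weight, each label on $P$ has at least $|U \cap V| \geq |S|$ variables, and therefore one outside $S$. Pick such a variable from each label. Successive picks lie in a common clique, so they are equal or adjacent. The first is in $U$ and the last is in $V$.

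Let $x_0, \ldots, x_k$, with $k \geq 0$, be a shortest path as in (a). It has no chord.

(b) *Every $s \in S$ is adjacent to every $x_i$.* Since $s$ lies in $U$ and in $V$, it is adjacent to $x_0$ and $x_k$. If it is not adjacent to $x_i$, let $x_p$ and $x_q$ be its nearest neighbours on the path before and after $x_i$. Then $s, x_p, \ldots, x_q$ is a chordless cycle of length at least four, which is impossible.

(c) *$U$ and $V$ are connected in $T[S]$.* By (b), there are cliques $W_i \supseteq S \cup \{x_{i-1}, x_i\}$ for $1 \leq i \leq k$. Put $W_0 = U$ and $W_{k+1} = V$. For $0 \leq i \leq k$, both $W_i$ and $W_{i+1}$ contain $S \cup \{x_i\}$. This set is larger than $S$, so they are connected in $T[S \cup \{x_i\}]$, which is a subgraph of $T[S]$.

This contradicts the choice of $U$ and $V$. Hence $T$ is a junction tree.

Conversely, let $T$ be a junction tree. If $f$ spans $e$ in $T$, then the label of $f$ is contained in the label of $e$. So no step in Lemma 1 lowers the weight, and $T$ is at least as heavy as any spanning tree $T'$. ∎

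Since some spanning tree is heaviest, we have also proved that $G$ has a junction tree.

## 3 JUNCTION TREES OF MINIMAL COST

Let each link $e$ have a real *cost* $C(e)$. The cost of a junction tree may be any function of the multiset of its link costs that is strictly increasing in each of them, for instance their sum. We call one link *better* than another if it is heavier, or equally heavy and cheaper. The rule of Jensen and Jensen is the algorithm of Kruskal (1956) for this ordering.

**Algorithm 1**
Start with no links. Call a link *admissible* if its ends are not connected by the links chosen so far. As long as there are admissible links, choose a best one, resolving ties arbitrarily.

The result is a spanning tree, since the junction graph is connected. With Theorem 1 in hand, the classical analysis of the algorithm applies.

**Theorem 2** *The trees that Algorithm 1 can produce are exactly the junction trees of minimal cost.*

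*Proof:* Let the algorithm produce $T$, and let $f$ span $e$ in $T$. The links chosen before $e$ lie in $T - e$, so $f$ was admissible when $e$ was chosen. Thus

$$\text{no link is better than a link that it spans in } T. \tag{1}$$

Use Lemma 1 to turn a junction tree of minimal cost into $T$. By (1), no step lowers the weight. So all trees in the sequence have maximal weight, and they are junction trees by Theorem 1. Each step therefore exchanges links of equal weight, and by (1) it does not raise the cost. Hence $T$ is a junction tree of minimal cost.

Conversely, let $T$ be a junction tree of minimal cost. Then (1) holds, for otherwise an exchange would give a heavier spanning tree, or an equally heavy one, which would be a cheaper junction tree. Suppose that the algorithm has so far chosen only links of $T$, and let $f$ be a best admissible link. Some link $e$ spanned by $f$ has not yet been chosen. It is admissible because $T$ is a tree, and by (1) it is as good as $f$. So the algorithm can always continue within $T$, and it then ends with $T$. ∎

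**Remark 1** The algorithm of Prim (1957), which grows one tree by always adding a best link leaving it, also ensures (1). Indeed, suppose that $f$ spans links worse than itself, and let $e$ be the last of these to be chosen. At that moment, the cycle in $T + f$ has a second link $g$ leaving the growing tree. As $g$ is no better than $e$, it is worse than $f$. So $g$ is spanned by $f$ and is chosen after $e$, a contradiction. For $n$ cliques, the usual implementation therefore finds a junction tree of minimal cost with $O(n^2)$ comparisons of links.

The same exchange gives the corollary of Jensen and Jensen on separators, the labels of a junction tree.

**Corollary 1** *The multiset of labels is the same for every junction tree of $G$.*

*Proof:* Apply Lemma 1 to two junction trees. Each step replaces a label by a superset. The total weight is the same at the start and at the end, so no label changes. ∎

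## 4 THE ROLE OF THE EXISTENCE THEOREM

Jensen and Jensen prove Theorem 1 by following Prim's algorithm and showing that each partial tree extends to a junction tree. For the initial one-node tree, this is the existence theorem. Blair and Peyton (1993) and Mayhew and Probert (2024) likewise begin with a junction tree and modify it.

The shortest earlier proof that we know is a count; see, e.g., (Aji and McEliece, 2000). If a variable $x$ lies in $n_x$ cliques, then it lies in at most $n_x - 1$ labels of a spanning tree. The weight is therefore at most $\sum_x (n_x - 1)$, with equality exactly for junction trees. For a reader who takes existence for granted, this remains the quickest route.

However, the count is valid for every connected graph, and it does not show that the bound is attained. For a cycle of length four, the bound is 4 and every spanning tree has weight 3. To prove Theorem 1 from its hypothesis in this way, one customarily shows in turn that

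1. minimal separating sets in a triangulated graph are complete (Dirac, 1961);

2. by induction, some variable has pairwise adjacent neighbours (Dirac, 1961);

3. by a second induction, a junction tree exists, with two cases according to how the cliques change when that variable is deleted;

4. by the count, the heaviest trees are the junction trees.

One can avoid the second item by gluing trees along a complete separating set (Diestel, 2024, Proposition 12.3.6). One can also grow a tree using a lemma on the components left by a clique (Pitz et al., 2026). Each of these routes still needs a structural lemma, an inductive construction, and then the count.

In Section 2, steps (a)–(c) do the work of the first three items and of one direction of the fourth. They involve one graph, one set of cliques and one tree, and they use each hypothesis once: maximal weight in (a), and triangulation in (b). The other direction takes two sentences from Lemma 1, which Theorem 2 uses in any case.

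### References

Aji, S. M. and McEliece, R. J. (2000). The generalized distributive law. *IEEE Transactions on Information Theory* 46, 325–343.

Bernstein, P. A. and Goodman, N. (1981). Power of natural semijoins. *SIAM Journal on Computing* 10, 751–771.

Blair, J. R. S. and Peyton, B. (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, Springer, 1–29.

Buneman, P. (1974). A characterisation of rigid circuit graphs. *Discrete Mathematics* 9, 205–212.

Diestel, R. (2024). *Graph Theory*, 6th edition. Springer.

Dirac, G. A. (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25, 71–76.

Gavril, F. (1974). The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory, Series B* 16, 47–56.

Jensen, F. V. (1988). Junction trees and decomposable hypergraphs. Technical report, Judex Datasystemer, Aalborg.

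Jensen, F. V. and Jensen, F. (1994). Optimal junction trees. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*, 360–366. arXiv:1302.6823.

Kruskal, J. B. (1956). On the shortest spanning subtree of a graph and the traveling salesman problem. *Proceedings of the American Mathematical Society* 7, 48–50.

Mayhew, D. and Probert, A. (2024). Reduced clique graphs: a correction to "Chordal graphs and their clique graphs". *Graphs and Combinatorics* 40, article 58. Results are numbered as in arXiv:2301.03781.

Pitz, M., Real, L. and Schaut, R. (2026). On tree-decompositions for infinite chordal graphs. arXiv:2603.24305.

Prim, R. C. (1957). Shortest connection networks and some generalizations. *Bell System Technical Journal* 36, 1389–1401.

Shibata, Y. (1988). On the tree representation of chordal graphs. *Journal of Graph Theory* 12, 421–428.

Walter, J. R. (1978). Representations of chordal graphs as subtrees of a tree. *Journal of Graph Theory* 2, 265–267.
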